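\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Model}{\mathsf{Model}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Edit Distance Robust Watermarks via\\ Rejection Sampling on Subsequences}
\author{Claude}
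\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To be useful for identifying AI-generated text, a watermark should be (a) \emph{undetectable} without the key, and (b) \emph{robust} to a constant fraction of adversarial insertions, deletions, and substitutions. Golowich and Moitra proved that such watermarks exist for every language model over a sufficiently large polynomial-size alphabet, assuming local weak pseudorandom functions. Their proof constructs one pseudorandom code from another and then embeds it in the model.

We give a short proof of their theorem, using a different scheme with no code to embed. Each short block of text is resampled until a pseudorandom function vanishes on a random subsequence of the block. The language model enters the analysis through one elementary inequality, which is applied twice. The proof also gives more: any pseudorandom function and any growing alphabet suffice, and the edit rate may be any constant below the entropy rate, which is optimal.
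\end{abstract}

\section{Introduction}

As machine-written text becomes harder to tell from human writing, the provider of a language model may wish to leave a secret signal in its output. The signal should not affect the quality of the text, and it should still be there after someone has revised the text. Golowich and Moitra \cite{GM24} showed that these goals are compatible even when an adversary makes a constant fraction of edits. The purpose of this paper is to prove their theorem by a short and direct argument.

\subsection{Setup: watermarking schemes}

A language model assigns a next-token distribution to every sequence of tokens from an alphabet $\Sigma$. A watermarking scheme has three efficient algorithms: $\Setup$ draws a secret key, $\Wat$ generates text from the key and the model, and $\Detect$ examines a text using the key but not the model. We ask for three properties, formalized in Definition~\ref{def:wm}.
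\begin{itemize}
\item \emph{Undetectability} \cite{CGZ24}: without the key, polynomially many outputs of $\Wat$ look like independent outputs of the model.
\item \emph{Soundness}: a text chosen independently of the key is almost never accepted.
\item \emph{Edit-robustness}: a passage of watermarked text with enough entropy is almost always accepted, even after a constant fraction of edits.
\end{itemize}

\subsection{Main result}

\begin{theorem}[\cite{GM24}; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Assume local weak pseudorandom functions. Every language model over an alphabet that is polynomially large in the security parameter has a sound and undetectable watermarking scheme, which tolerates a constant fraction of edits on all long enough passages of constant entropy rate.
\end{theorem}

At entropy rate $\Theta(\alpha)$, the scheme of \cite{GM24} tolerates an edit rate of order $\alpha^2$. We recover all of its quantitative guarantees, and improve on them in three ways (Corollary~\ref{cor:general}). The edit rate may be any constant below the entropy rate. The alphabet may grow arbitrarily slowly. Finally, any pseudorandom function (PRF) can be used, so by \cite{HILL99,GGM86} one-way functions suffice.

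The price is slower generation, since our encoder samples each block polynomially many times. We also stress that we replace the scheme of \cite{GM24}. We do not reanalyze it, or reprove their intermediate results on pseudorandom codes.

\paragraph{Roadmap of techniques.}
A standard argument turns the assumed weak PRF into an ordinary PRF $f$ (Section~\ref{sec:prf}). Call a word $u$ \emph{marked} if $f(u)=0$. The scheme (Section~\ref{sec:wm}) works on blocks of at most logarithmic length.
\begin{itemize}
\item The encoder samples a block and a random subsequence of it, and keeps the block if the subsequence is marked. If the subsequence has little entropy, a fresh coin takes the place of $f$.
\item Subsequences of high entropy do not repeat, so \emph{every} decision is in effect a fresh coin. Hence the text has the distribution of the model, and it reveals nothing about which subsequences were used.
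\item An editor therefore leaves many of these subsequences intact. The detector finds them by trying all subsequences of all short windows.
\end{itemize}

\subsection{Additional related work}

\paragraph{Pseudorandom codes.}
Christ and Gunn \cite{CG24} introduced pseudorandom codes (PRCs), which in the zero-bit case are essentially watermarks for uniformly random text. The proof in \cite{GM24} has three steps: a PRC for substitutions, a PRC for edits built from it, and a reduction from watermarking to PRCs. Ghentiyala and Guruswami \cite{GG25} built PRCs for subconstant noise out of input--output pairs of a PRF. D\"ottling, M\"uller, and Rajasree \cite{DMR25} obtained large-alphabet PRCs for high error rates from one-way functions. For binary alphabets and constant noise, such black-box constructions are impossible \cite{DMR25,GGW25}. Edit-robust watermarks with constant entropy per token are known under the permuted codes conjecture \cite{CGG25,MMP26}, which is a different assumption from the one considered here.

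The closest earlier work is by Wang, Wang, Yu, and Zheng \cite{WWYZ26}, who construct edit-robust PRCs over every growing alphabet from a PRF. Their sparse construction writes an input--output pair at random positions of an otherwise uniform block, and decodes by listing subsequences of windows. \emph{Hidden random positions, this decoder, and the observation that a growing alphabet makes the search affordable all appear there.} Using their code for the first two steps of \cite{GM24} seems to be the shortest existing route to Theorem~\ref{thm:informal}. But a general model does not let the encoder write symbols of its choice, so that route still needs the third step \cite[Theorem~5.1 and Appendix~C]{GM24}. This step hashes tokens into a smaller alphabet, shows that hashed distributions are well spread, compares empirical with Shannon entropy by a martingale inequality, and recasts generation as a family of error channels. Our contribution is to eliminate it. We let the model propose the hidden word, so there are no embedding errors to correct, and Lemma~\ref{lem:guess} is the only fact about language models that we need.

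\paragraph{Rejection sampling.}
Resampling until a PRF takes a desired value is a classical method in steganography \cite{HLvA02}. Block-level selection is used for watermarking in \cite{FGJ23,BW24}. The rule of evaluating a PRF only on text with enough empirical entropy is due to Christ, Gunn, and Zamir \cite{CGZ24}. They apply it to contiguous passages, and we apply it to subsequences.

\section{Preliminaries}

\subsection{Pseudorandom functions}

All objects depend on a security parameter $\lambda$. \emph{Efficient} means probabilistic $\poly(\lambda)$ time, $\negl(\lambda)$ denotes a quantity $\lambda^{-\omega(1)}$, and all length parameters are efficiently computable. A \emph{PRF} is an efficiently computable keyed function which, under a random key, no efficient oracle algorithm distinguishes from a uniformly random function with non-negligible advantage. The only cryptographic result we use is the following textbook theorem.

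\begin{theorem}[{\cite{GGM86}; see \cite[Sections 3.3 and 3.6]{Gol01}}]\label{thm:ggm}
Suppose that $G:\{0,1\}^{a(\lambda)}\to\{0,1\}^{b(\lambda)}$ is efficiently computable, that $a<b\le\poly(\lambda)$, and that the output of $G$ on a uniform input is computationally indistinguishable from uniform. Then PRFs exist for all polynomially bounded input and output lengths.
\end{theorem}

For any $h\le\poly(\lambda)$ we may take a PRF to be \emph{$h$-wise independent}, meaning that its values at any $h$ distinct points are exactly independent and uniform. To do so, XOR it with an independent random polynomial of degree less than $h$ over a large binary field, truncated to the output length. The result is still a PRF.

\subsection{Watermarking language models}

A language model specifies distributions $\Model(\cdot\mid t_{<i})$ on $\Sigma$, where $\log|\Sigma|\le\poly(\lambda)$. As in \cite{GM24}, these can be sampled and evaluated efficiently, and outputs have length at most a given $L\le\poly(\lambda)$. We pad outputs with a terminal token to length exactly $L$, and write $t\sim\Model$ for a complete output.

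\begin{definition}[Empirical entropy]
For a text $t$ and a set $S$ of positions, let
\[
H^S(t):=\sum_{i\in S}\log\frac{1}{\Model(t_i\mid t_{<i})}.
\]
\end{definition}

\begin{definition}[Soundness, undetectability, robustness]\label{def:wm}
Let $(\Setup,\Wat,\Detect)$ be efficient algorithms, of which only $\Wat$ has access to $\Model$, and let $\sk\gets\Setup(1^\lambda)$. The scheme is
\begin{itemize}
\item \emph{sound} if $\max_{y\in\Sigma^{\le L}}\Pr(\Detect(\sk,y)\text{ accepts})\le\negl(\lambda)$;
\item \emph{undetectable} if every efficient algorithm has negligible advantage in distinguishing repeated calls to $\Wat(\sk)$ from independent samples of $\Model$;
\item \emph{$\beta$-substring robust to edit rate $p$} if the following holds for every efficient $\Adv$. Let $t\gets\Wat(\sk)$ and $y\gets\Adv(t)$. Then only with negligible probability does $\Detect(\sk,y)$ reject while some interval $I\subseteq[L]$ satisfies
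\begin{equation}\label{eq:witness}
H^I(t)\ge\beta(|I|)\log|\Sigma|
\quad\text{and}\quad
t_I\text{ is within $p|I|$ edits of a substring of }y.
\end{equation}
\end{itemize}
\end{definition}

The robustness established in \cite{GM24} concerns $y=\mathcal E(t_I)$, where $\mathcal E$ is an efficient channel making at most $p|I|$ edits.\footnote{This is the notion in the text of their Definition~2.6 and in their proof. The displayed formula in that definition has $\mathcal E(t)$, but the edit budget must be measured against the passage. Otherwise a channel could delete the only random passage of a long text and leave a fixed string, which soundness forces the detector to reject.}
Ours implies it for all $I$ simultaneously: let $\Adv$ apply $\mathcal E$ to a uniformly random interval, which loses a factor of at most $L^2$ in the failure probability.

\subsection{Notation}

Logarithms are in base two. We write $[L]=\{1,\dots,L\}$, and $\Sigma^{\le L}$ for the words of length at most $L$. The word $t_S$ lists the tokens $t_i$, $i\in S$, in order; it does not record their positions. An \emph{edit} is the insertion, deletion, or substitution of one token.

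\section{PRFs from local weak PRFs}\label{sec:prf}

We start from the hypothesis of Golowich and Moitra.

\begin{assumption}[{Local weak PRFs; \cite[Assumption 3.1]{GM24}}]\label{asm}
There are $n,k\le\poly(\lambda)$, a constant $q\in[0,1/2)$, and functions $F_s:\{0,1\}^n\to\{0,1\}$ for $s\in\{0,1\}^k$, each depending on at most $\log n$ input bits, with the following property. For uniform $s$, samples $(x,F_s(x)\oplus e)$ are computationally indistinguishable from samples $(x,R(x))$. Here $R$ is a uniformly random function, and each sample uses a fresh uniform $x$ and fresh noise $e\sim\Ber(q)$.
\end{assumption}

It is understood that $F_s(x)$ and the digits of $q$ are efficiently computable, as the encoder of \cite{GM24} also requires.

\begin{proposition}\label{prop:prf}
Under Assumption~\ref{asm}, (a) $\log n=\omega(\sqrt{\log\lambda})$, and (b) PRFs exist.
\end{proposition}

\paragraph{Proof overview.}
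Part (a) is immediate in the usual setting $n\ge\lambda$; we include it because the assumption states no lower bound on $n$. For (b), the noise in $m$ samples can be generated from fewer than $m-k$ random bits, so the procedure that produces the samples is a pseudorandom generator. This idea goes back to Blum, Furst, Kearns, and Lipton \cite{BFKL93}. Appendix~\ref{app:prf} has the details.

\section{From PRFs to edit-robust watermarking}\label{sec:wm}

\paragraph{The construction.}
The scheme $\mathcal W[B,h]$ (Algorithm~\ref{alg}) has two positive integer parameters, a block length $B$ and a threshold $h$, with
\begin{equation}\label{eq:params}
B=O(\log\lambda),\qquad h=\omega(\log\lambda),\qquad h\le\poly(\lambda).
\end{equation}
Cut $[L]$ into consecutive \emph{blocks} of $B$ positions, the last possibly shorter. Let $K$ be the least power of two with $K\ge 2L\cdot4^B$. For a text $y$, define the set of words
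\[
\List(y):=\{u:\ u\text{ is a subsequence of a substring of $y$ of length at most }2B\}.
\]
Since $2^B$, $h$, and $K$ are polynomially bounded, all three algorithms are efficient.

\begin{algorithm}[ht]
\caption{The watermarking scheme $\mathcal W[B,h]$}\label{alg}
\begin{algorithmic}[1]
\Function{$\Setup$}{$1^\lambda$}
  \State \Return the key of an $h$-wise independent PRF $f:\Sigma^{\le 2B}\to\{0,\dots,K-1\}$.
\EndFunction
\Function{$\Wat$}{$f$}
  \For{each block $J$, from left to right}
    \Repeat \Comment{each iteration is a \emph{trial}}
      \State Sample $t_J$ from $\Model$, given the earlier blocks.
      \State Sample a uniformly random subset $S_J\subseteq J$.
      \State If $H^{S_J}(t)\ge h$, set $v\gets f(t_{S_J})$. Otherwise draw $v\in\{0,\dots,K-1\}$ uniformly.\label{line:v}
    \Until{$v=0$, or $hK$ trials have been made for $J$} \Comment{keep the last trial}
  \EndFor
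  \State \Return $t$.
\EndFunction
\Function{$\Detect$}{$f,y$}
  \State Accept if and only if at least $h$ words $u\in\List(y)$ are \emph{marked}, that is, have $f(u)=0$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Watermarking from PRFs]\label{thm:wm}
Suppose that PRFs exist and that $B,h$ satisfy \eqref{eq:params}. Then $\mathcal W[B,h]$ is sound and undetectable for every language model. If moreover $1+h/B=o(\log|\Sigma|)$, then for all constants $p,\epsilon>0$ it is $\beta$-substring robust to edit rate $p$, where
\[
\beta(\ell)=(p+\epsilon)\ell+4hB2^B.
\]
\end{theorem}

One choice of $B$ and $h$ gives the guarantees of \cite[Theorem~5.2]{GM24}. Their three absolute constants may all be taken to be $1$, and their edit rate $c\alpha^2$ improves to $\alpha$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{asm} holds, and fix $\alpha\in(0,1)$. Every language model with $|\Sigma|\ge n^{\frac1\alpha\log\frac1\alpha}$ has a watermarking scheme that is sound, undetectable, and $\beta$-substring robust to edit rate $\alpha$, where
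\[
\beta(\ell)=6\alpha\ell+8n^{\log\frac1\alpha}.
\]
\end{theorem}

Another choice handles every growing alphabet.

\begin{corollary}\label{cor:general}
Suppose that PRFs exist and $|\Sigma|\to\infty$. Every language model has a sound and undetectable scheme which, for all constants $p,\epsilon>0$, is $\beta$-substring robust to edit rate $p$ with $\beta(\ell)=(p+\epsilon)\ell+O(\lambda\log^3\lambda)$.
\end{corollary}

The coefficient of $\ell$ cannot be less than $p$ when $p<1$. If a $p$ fraction of the positions of a long text are uniformly random and the others are fixed, an editor can overwrite the random ones and obtain a fixed string \cite[footnote~4]{GM24}.

\subsection{Proof overview for Theorem~\ref{thm:wm}}

Soundness is a union bound over $\List(y)$. The rest is based on Lemma~\ref{lem:guess}: the probability that $t_S$ equals a given word and has empirical entropy at least $r$ is at most $2^{-r}$.

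Applied to the words already seen, the lemma shows that the encoder does not repeat a query to $f$. This gives undetectability, and makes the sets $S_J$ independent of the text. Summed over all words, it shows that a set of positions carries little more than $\log|\Sigma|$ entropy per position. So $p\ell$ edits destroy at most about $p\ell\log|\Sigma|$ entropy, and in many blocks the surviving tokens still have entropy $h$. In each such block, $S_J$ is exactly the set of survivors with probability at least $2^{-B}$. A Chernoff bound finishes the argument. The full proof is in Appendix~\ref{app:wm}.

\appendix

\section{PRFs from local weak PRFs: proof of Proposition~\ref{prop:prf}}\label{app:prf}

\begin{proof}[Proof of (a)]
Suppose that $\log^2n=O(\log\lambda)$ along an infinite sequence of $\lambda$. We break the weak PRF on a subsequence, along which we may assume that $n$ is constant or tends to infinity.

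If $n$ is constant, majority votes over $\lambda$ samples recover the truth table with probability $1-o(1)$. The function $F_s$ ignores some input bit, while a random function does so with probability at most $n2^{-2^{n-1}}\le1/2$.

If $n\to\infty$, use $\lambda n^2$ samples to estimate, within $1/n$, the correlation of the label with each of the $n^{O(\log n)}\le\poly(\lambda)$ parities of at most $\log n$ bits. For $F_s$, Parseval's identity gives a correlation of magnitude at least $(1-2q)/\sqrt n$. For a random function, Hoeffding's inequality shows that all have magnitude at most $1/n$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix rationals $q'\in(q,1/2)$ and $\rho\in(H_2(q'),1)$, where $H_2$ is the binary entropy function. Put $m=\lceil(k+\lambda+1)/(1-\rho)\rceil$ and $d=\lceil\rho m\rceil$, so that $m>k+d$ and $m\ge\lambda$. Truncate $q$ to $m$ binary digits, which moves $\Ber(q)^m$ by at most $m2^{-m}$ in total variation.

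Split $[0,1)$ into consecutive half-open intervals, one for each $e\in\{0,1\}^m$ in lexicographic order, whose lengths are the probabilities under $\Ber(q)^m$. For $r\in\{0,1\}^d$, let $e(r)$ be the string whose interval contains the binary fraction $0.r$. It can be computed efficiently, one bit at a time. For uniform $r$, each string receives its correct probability up to $2^{-d}$. The strings of weight at most $q'm$ number at most $2^{H_2(q')m}$, and they carry all but $2^{-\Omega(m)}$ of the mass of $\Ber(q)^m$. So $e(r)$ is within $2^{H_2(q')m-d}+2^{-\Omega(m)}=\negl(\lambda)$ of $\Ber(q)^m$.

Now the map
\[
G(s,r,x_1,\dots,x_m):=\bigl(x_i,\ F_s(x_i)\oplus e(r)_i\bigr)_{i\in[m]}
\]
stretches $k+d+mn$ bits to $m+mn$ bits. By Assumption~\ref{asm}, its output is indistinguishable from $(x_i,R(x_i))_{i\in[m]}$. The distance of the latter from uniform is at most the probability that two $x_i$ coincide. This is at most $m^22^{-n}$, which is negligible by (a). Theorem~\ref{thm:ggm} applies.
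\end{proof}

\section{Watermarks from PRFs}\label{app:wm}

Theorem~\ref{thm:wm} consists of Lemmas~\ref{lem:sound}, \ref{lem:undet}, and~\ref{lem:robust}. By \eqref{eq:params}, any quantity $\poly(\lambda)\cdot2^{-\Omega(h)}$ is negligible.

\begin{lemma}[Soundness]\label{lem:sound}
$\mathcal W[B,h]$ is sound.
\end{lemma}
\begin{proof}
If $|y|\le L$, then $|\List(y)|\le L\cdot4^B\le K/2$. Any $h$ distinct words are all marked with probability $K^{-h}$. So $y$ is accepted with probability at most $(K/2)^hK^{-h}=2^{-h}$.
\end{proof}

\subsection{Proof of undetectability}

\begin{lemma}[High-entropy subsequences are hard to guess]\label{lem:guess}
Fix a prefix $t_1,\dots,t_a$, and sample $t_{a+1},\dots,t_b$ from the model. For every fixed set $S\subseteq\{a+1,\dots,b\}$, word $u$, and real $r$,
\[
\Pr\bigl(t_S=u\ \text{ and }\ H^S(t)\ge r\bigr)\le2^{-r}.
\]
\end{lemma}
\begin{proof}
We may assume $|u|=|S|$. Let $P$ be the law of the continuation. Let $P'$ be its law when, going from left to right, we write the letters of $u$ at the positions in $S$ and sample the other positions from the model. Every $t$ in the event satisfies $P(t)=2^{-H^S(t)}P'(t)\le2^{-r}P'(t)$. Sum over these $t$.
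\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
Consider $Q\le\poly(\lambda)$ runs of $\Wat(f)$ that share a uniformly random function $f$. They can be coupled with $Q$ independent pairs $(t,S)$, where $t\sim\Model$ and $S$ is a uniform subset of $[L]$ independent of $t$, so that with probability $1-\negl(\lambda)$ every run satisfies the following.
\begin{enumerate}
\item[(a)] Its output is $t$.
\item[(b)] As $J$ ranges over the blocks with $H^{S\cap J}(t)\ge h$, the words $t_{S\cap J}$ are distinct and marked.
\end{enumerate}
\end{lemma}
\begin{proof}
In an \emph{ideal} run, line~\ref{line:v} always draws a fresh uniform $v$. Which trial is kept then depends only on these values. So, given all that happened in earlier blocks, the kept pair $(t_J,S_J)$ has the law of a single trial. Hence the output $t$ and the union $S$ of the kept sets have the stated distribution, independently across ideal runs.

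Call a trial \emph{heavy} if $H^{S_J}(t)\ge h$, and call $t_{S_J}$ its \emph{word}. The $Q$ ideal runs make at most $N=QLhK$ trials. Condition on the history before a trial and on its set $S_J$. By Lemma~\ref{lem:guess}, the probability that the trial is heavy and repeats an earlier word is at most $N2^{-h}$. Also, a given block ends with $v\ne0$ with probability $(1-1/K)^{hK}\le2^{-h}$. Thus, except with probability $(N^2+QL)2^{-h}$, the heavy trials have distinct words and all kept trials have $v=0$.

Execute the real runs with the same coins, sampling $f$ lazily: when a word is first queried, its value is the fresh $v$ of that trial. The real and ideal runs agree until a query repeats. On the event above they therefore agree throughout, and (a) and (b) follow.
\end{proof}

\begin{lemma}[Undetectability]\label{lem:undet}
$\mathcal W[B,h]$ is undetectable.
\end{lemma}
\begin{proof}
$\Wat$ is efficient and uses $f$ only as an oracle. Replacing $f$ by a uniformly random function therefore changes the acceptance probability of an efficient distinguisher negligibly. Now apply Lemma~\ref{lem:couple}(a), with $Q$ a bound on its number of calls.
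\end{proof}

\subsection{Proof of robustness}

\begin{lemma}[Robustness]\label{lem:robust}
If $1+h/B=o(\log|\Sigma|)$, then for all constants $p,\epsilon>0$ the scheme $\mathcal W[B,h]$ is $\beta$-substring robust to edit rate $p$, where $\beta(\ell)=(p+\epsilon)\ell+4hB2^B$.
\end{lemma}
\begin{proof}
By raising $p$ slightly and lowering $\epsilon$, without increasing their sum, we may assume that both are rational and $\epsilon\le1$. Take $\lambda$ so large that $1+h/B\le\epsilon\log|\Sigma|$.

\medskip\noindent\textbf{Step 1: passing to the ideal run.}
The experiment in Definition~\ref{def:wm}, including the test of \eqref{eq:witness} for all intervals, is efficient given oracle access to $f$. So we may take $f$ uniformly random. Let $(t,S)$ be given by Lemma~\ref{lem:couple} with $Q=1$, and let $y\gets\Adv(t)$, using the same coins for $\Adv$ as in the real experiment. Then \emph{$S$ is independent of $(t,y)$}. Call a block $J$ a \emph{hit} if $H^{S\cap J}(t)\ge h$ and $t_{S\cap J}\in\List(y)$. When (a) and (b) hold, $h$ hits make the detector accept. It thus suffices to bound the probability that some interval satisfies \eqref{eq:witness} and there are fewer than $h$ hits.

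\medskip\noindent\textbf{Step 2: no set carries too much entropy.}
For a fixed set $T\subseteq[L]$, summing Lemma~\ref{lem:guess} over all $u\in\Sigma^{|T|}$ gives $\Pr(H^T(t)\ge|T|\log|\Sigma|+r)\le2^{-r}$. An interval $I$ has $2^{|I|}$ subsets. So, except with probability $L^22^{-h}$,
\begin{equation}\label{eq:cap}
H^T(t)\le|T|\log|\Sigma|+|I|+h\qquad\text{for all intervals $I$ and all }T\subseteq I.
\end{equation}

\medskip\noindent\textbf{Step 3: many blocks retain entropy.}
Fix $(t,y)$ for which \eqref{eq:cap} holds and some interval $I$, of length $\ell$, satisfies \eqref{eq:witness}. Fix such an $I$, and an alignment of $t_I$ with a substring of $y$ that uses at most $p\ell$ edits. For each block $J$ meeting $I$, let $R_J\subseteq J\cap I$ be the set of positions that are neither deleted nor substituted. Call $J$
\begin{itemize}
\item \emph{stretched} if more than $B$ insertions fall between the first and last positions of $R_J$;
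\item \emph{light} if it is not stretched and $H^{R_J}(t)<h$;
\item \emph{good} otherwise.
\end{itemize}
In a good block the surviving tokens span at most $2B$ positions of $y$, so $t_{R_J}\in\List(y)$. Let $g$ be the number of good blocks.

Let $T$ be what remains of $I$ after removing $R_J$ for every light block $J$. Each position of $T$ is deleted, is substituted, lies in a stretched block, or lies in a good block. A stretched block has fewer positions than insertions, so the first three kinds number at most $p\ell$ in total. Thus $|T|\le p\ell+gB$. At most $\ell/B+2$ blocks meet $I$, so \eqref{eq:cap} gives
\begin{align*}
H^I(t)&\le H^T(t)+(\ell/B+2)h\\
&\le(p\ell+gB)\log|\Sigma|+(1+h/B)\ell+3h\\
&\le\bigl((p+\epsilon)\ell+(g+3)B\bigr)\log|\Sigma|.
\end{align*}
Comparing with \eqref{eq:witness} yields $g+3\ge4h2^B$, and hence $g\ge2h2^B$.

\medskip\noindent\textbf{Step 4: counting hits.}
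The good blocks and the sets $R_J$ depend only on $(t,y)$, and $S$ is still uniform. The events $S\cap J=R_J$, for good $J$, are therefore independent. Each has probability at least $2^{-B}$ and makes $J$ a hit. The number $X$ of these events that occur has mean $\mu\ge2h$, and the Chernoff bound gives
\[
\Pr(X<h)\le\Pr(X\le\mu/2)\le e^{-\mu/8}\le e^{-h/4}=\negl(\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
PRFs exist by Proposition~\ref{prop:prf}(b). Take
\[
B=\Bigl\lceil\bigl(\lceil\log n\rceil^2\lceil\log\lambda\rceil\bigr)^{1/4}\Bigr\rceil,\qquad h=B^2.
\]
Up to rounding, $B$ is the geometric mean of $\sqrt{\log\lambda}$ and $\log n$. By Proposition~\ref{prop:prf}(a), $B=\omega(\sqrt{\log\lambda})$ and $B=o(\log n)$. Since $n\le\poly(\lambda)$, condition \eqref{eq:params} holds. Since $\log|\Sigma|=\Omega(\log n)$, we also have $1+h/B=o(\log|\Sigma|)$. Apply Theorem~\ref{thm:wm} with $p=\epsilon=\alpha$. The resulting entropy requirement is
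\[
2\alpha\ell+4B^32^B=2\alpha\ell+n^{o(1)}\le6\alpha\ell+8n^{\log\frac1\alpha}
\]
for all large $\lambda$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Take $B=\lceil\log\lambda\rceil$ and $h=B\cdot\min\{B,\lceil\sqrt{\log|\Sigma|}\rceil\}$. As $|\Sigma|\to\infty$, condition \eqref{eq:params} holds and $1+h/B=o(\log|\Sigma|)$. Theorem~\ref{thm:wm} applies, with $4hB2^B=O(\lambda\log^3\lambda)$.
\end{proof}

\end{document}
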